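# Representation theorems for graded complete semantics of argumentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan, Zhu and Zhang proved that the $\ell mn$-complete extensions of an abstract argumentation framework (AAF) form a complete semilattice if $n\ge\ell\ge m$, and are closed under reduced meets modulo ultrafilters if the AAF is finitary. This paper asks whether complete extensions obey any further laws. Say that an AAF, which may have auxiliary arguments, represents a nonempty family $\mathcal S$ of subsets of $X$ if restriction to $X$ is an order isomorphism from its complete extensions onto $\mathcal S$. First, we determine the representable families for all parameters. If $n\ge\ell\ge m$, they are those in which every pairwise compatible subfamily has a supremum. Otherwise they are those in which every nonempty subfamily has an infimum. Second, for countable $X$, a representable family is represented by a finitary AAF if and only if it is closed under reduced meets. Third, the latter equivalence fails for every uncountable $X$. The results include Dung's semantics. They also show that an AAF with complete extensions may lack preferred ones exactly when $n\ge\ell\ge m$ fails.

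## 1 Introduction

Order theory has been part of abstract argumentation since Dung [5] showed that complete extensions form a complete semilattice. Grossi and Modgil [9] graded Dung's semantics by three thresholds: $\ell$ for conflict, and $m$ and $n$ for defense. Tan, Zhu and Zhang [12] then investigated the graded semantics of infinite AAFs. They extended Dung's theorem to $n\ge\ell\ge m$. They also found that, in a finitary AAF, the complete extensions are closed under reduced meets modulo ultrafilters, and they derived many existence and compactness results from that one property.

All of these are necessary conditions, so it is natural to ask how much they leave out. *Which ordered families can the complete extensions form? Does finitariness impose anything beyond closure under reduced meets?*

**Paper contribution and related work.** We allow auxiliary arguments, provided that they neither duplicate an extension nor change the order between extensions (Definition 4). The contributions are as follows.

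- **(I)** The representable nonempty families are determined for all parameters and cardinalities (Theorem 1). Only two classes occur. For $n\ge\ell\ge m$ they are the coherent families, in which pairwise compatible members always have a supremum. For all other parameters they are the meet-complete families, in which nonempty subfamilies have infima. Families on a finite set are represented by finite AAFs.
- **(II)** Our main result is a converse to the closure theorem of [12]. On a countable set, a representable family that is closed under reduced meets is represented by a countable AAF that is finitary and co-finitary (Theorem 2). The key step is an extension lemma for continuous monotone maps (Lemma 6).
- **(III)** Countability cannot be dropped from (II). Moreover, the lattice consisting of a bottom, a top and $\aleph_1$ incomparable elements arises from a finitary AAF if and only if the continuum hypothesis holds (Theorem 3).
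- **(IV)** We determine when one graded complete semantics can be translated into another (Corollary 2). We also answer negatively, as its authors expected, the questions of [12, Remark 3] on directed completeness and preferred extensions (Corollary 3).

Exact realizability in finite non-graded AAFs was studied by Dunne et al. [6]. Linsbichler, Pührer and Strass [10] characterize realizable sets of complete labellings over a fixed finite vocabulary, through the existence of suitable Boolean functions. Auxiliary arguments are used for finite realizability problems in [7, 8]. The representation theorems of [12] concern conflict-free sets, and [1] studies finitary AAFs through computability. To our knowledge, the order types of complete extensions have not been determined before, even for Dung's semantics on countable finitary AAFs.

Several ingredients are borrowed. For $\ell=m=n=1$, the necessity of coherence is essentially Visser's theorem on fixed points of monotone maps [13]. Section 4.2 adapts Plotkin's three-valued coding of coherent domains [11] and the functional completeness of three-valued monotone logic [2] (see [8] for finite AAFs). Lemma 5 is a variant of an approximation result for function spaces [14]. We prove these in the forms needed.

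**Paper overview.** Section 2 fixes notation, and Section 3 gives the necessary conditions. Section 4 turns inverse systems of posets into AAFs. Section 5 obtains such systems, with finite terms, from closed families. Section 6 contains the representation theorems and their applications, and Section 7 concludes.

## 2 Preliminaries

An AAF is a pair $F=\langle A,\to\rangle$ with $A\neq\emptyset$ and ${\to}\subseteq A\times A$. It is *finitary* if each argument has finitely many attackers, and *co-finitary* if each argument attacks finitely many arguments.

**Convention 1.** The parameters $\ell,m,n$ are positive integers. We call them *balanced* if $n\ge\ell\ge m$. Finite sets count as countable, and we work in ZFC.

**Definition 1** ([9]). For $E\subseteq A$, let $N_k(E)$ be the set of arguments with fewer than $k$ attackers in $E$, and let $D^m_n(E)\triangleq N_m(N_n(E))$. The set $E$ is *conflict-free* if $E\subseteq N_\ell(E)$, *self-defended* if $E\subseteq D^m_n(E)$, and *admissible* if both hold. The *complete extensions* are the conflict-free fixed points of $D^m_n$. They form the family $\varepsilon_{co}^{\ell mn}(F)$, whose maximal members are the *preferred extensions*.

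We say that $E$ *counters* $b$ if $b$ has at least $n$ attackers in $E$. Thus $a\in D^m_n(E)$ iff fewer than $m$ attackers of $a$ are not countered by $E$. The function $D^m_n$ is monotone, unions of self-defended sets are self-defended, and subsets of conflict-free sets are conflict-free. Dung's semantics is the case $\ell=m=n=1$.

**Definition 2** ([12]). The *reduced meet* of sets $X_i$ ($i\in I$) modulo an ultrafilter $\mathcal D$ over $I$ is $\{x \mid \{i\mid x\in X_i\}\in\mathcal D\}$.

We use two results of Tan, Zhu and Zhang.

**Lemma 1** ([12, Corollary 3(b) and Theorem 3]). *Let $F$ be an AAF.*

- *a. For balanced parameters, every admissible set has a least complete extension containing it.*
- *b. If $F$ is finitary, then $\varepsilon_{co}^{\ell mn}(F)$ is closed under reduced meets.*

**Definition 3.** Two elements of a poset are *compatible* if they have a common upper bound. A nonempty poset is *meet-complete* if every nonempty subset has an infimum or, equivalently, every subset with an upper bound has a supremum. It is *coherent* if every set of pairwise compatible elements, including the empty set, has a supremum.

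A coherent poset is meet-complete and has directed suprema, so it is a complete semilattice. A meet-complete poset has a least element $\bot$ but may lack directed suprema. Families of sets are always ordered by inclusion. Their infima and suprema need not be intersections and unions.

**Definition 4** (Representation). An AAF $F=\langle A,\to\rangle$ *represents* $\mathcal S\subseteq\wp(X)$, for given $\ell,m,n$, if $X\subseteq A$ and $E\mapsto E\cap X$ is an order isomorphism from $\varepsilon_{co}^{\ell mn}(F)$ onto $\mathcal S$.

**Notation 1.** A power set $\wp(W)$ carries the compact Hausdorff product topology of $\{0,1\}^W$, and finite sets are discrete. For $\mathcal C\subseteq\wp(W)$, the families ${\uparrow}\mathcal C$ and ${\downarrow}\mathcal C$ consist of all supersets in $\wp(W)$ and all subsets of members of $\mathcal C$, respectively.

**Lemma 2.** *A family $\mathcal R\subseteq\wp(W)$ is closed under reduced meets iff it is topologically closed. In that case:*

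- *a. ${\uparrow}\mathcal R$ and ${\downarrow}\mathcal R$ are closed.*
- *b. Every open up-set of $\mathcal R$ is a union of clopen up-sets of $\mathcal R$.*
- *c. A continuous map from $\mathcal R$ to a finite set depends on finitely many coordinates.*

*Proof.* A reduced meet modulo $\mathcal D$ is precisely a limit along $\mathcal D$, and a subset of a space is closed iff it contains all ultrafilter limits of its points.

The families in (a) are projections of closed subsets of the compact space $\wp(W)^2$. For (b), let $Y$ lie in an open up-set $\mathcal O$. The clopen up-sets $\{Z\in\mathcal R\mid s\subseteq Z\}$, for finite $s\subseteq Y$, are downward directed, and their intersection lies in $\mathcal O$. By compactness one of them lies in $\mathcal O$. For (c), cover $\mathcal R$ by finitely many basic open sets on which the map is constant. ∎

From now on, "closed" refers to either of the two equivalent properties.

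## 3 Necessary conditions

A graded conflict may involve $\ell+1$ arguments. For balanced parameters, incompatibility among extensions can nevertheless always be traced to two of them.

**Proposition 1.** *Suppose that $F$ represents a nonempty family $\mathcal S$.*

- *a. $\mathcal S$ is meet-complete.*
- *b. If the parameters are balanced, then $\mathcal S$ is coherent.*
- *c. If $F$ is finitary, then $\mathcal S$ is closed.*

*Proof.* (a) By the Knaster–Tarski theorem [4], a nonempty set of complete extensions has an infimum among the fixed points of $D^m_n$. This infimum is a subset of a conflict-free set, so it is a complete extension.

(b) Let $\mathcal E$ be a set of pairwise compatible complete extensions. Its union $U$ is self-defended. Suppose that some $a\in E_0\in\mathcal E$ has at least $\ell$ attackers in $U$. Since $a\in D^m_n(E_0)$ and $\ell\ge m$, the set $E_0$ counters one of them, say $b\in E_1\in\mathcal E$. Then $b$ has at least $n\ge\ell$ attackers in $E_0$. So no conflict-free set contains $E_0\cup E_1$, a contradiction. Hence $U$ is admissible, and Lemma 1(a) gives the supremum of $\mathcal E$.

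(c) By Lemmas 1(b) and 2, $\mathcal S$ is a continuous image of a compact space. ∎

**Example 1.** The proper subsets of $\{1,2,3\}$ form a complete semilattice. The three singletons are pairwise compatible but have no common upper bound. So this family is not representable for balanced parameters.

## 4 From towers to AAFs

### 4.1 Towers

To treat arbitrary and finitary AAFs together, we use two index sets. Either $J=\{0\}$ and $0'\triangleq0$, or $J=\omega$ and $j'\triangleq j+1$.

**Definition 5.** A *tower* consists of meet-complete posets $P_j$ ($j\in J$) and monotone maps $p_j\colon P_{j'}\to P_j$ with $p_j(\bot)=\bot$. A *thread* is a sequence $\mathbf u=(u_j)_{j\in J}$ with $u_j=p_j(u_{j'})$ for all $j$. Threads are ordered componentwise.

A *presentation* of $\mathcal S\subseteq\wp(X)$ is a tower together with an index $j(x)\in J$ and an up-set $U_x\subseteq P_{j(x)}$ for each $x\in X$, such that
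$$\mathbf u\mapsto\{x\in X\mid u_{j(x)}\in U_x\}$$
is an order isomorphism from the threads onto $\mathcal S$. It is *coherent* if all $P_j$ are coherent. It is *locally finite* if all $P_j$ and all sets $X_j\triangleq\{x\mid j(x)=j\}$ are finite.

Every meet-complete family $\mathcal S$ has the *trivial presentation*, given by $J=\{0\}$, $P_0=\mathcal S$, $p_0=\mathrm{id}$ and $U_x=\{S\in\mathcal S\mid x\in S\}$.

**Definition 6.** An AAF is *layered* over a presentation if its arguments are partitioned into sets $A_j$ ($j\in J$) such that all attackers of members of $A_j$ lie in $A_j\cup A_{j'}$, and each $A_j$ is finite if the presentation is locally finite.

An AAF layered over a locally finite presentation is countable, finitary and co-finitary. It is finite if also $J=\{0\}$.

Both constructions below group arguments into disjoint *blocks*. An attack from one block to another, possibly the same one, means that every member of the first attacks every member of the second. Members of a block then have the same attackers, so every value of $D^m_n$ is a union of blocks.

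### 4.2 Coherent towers

Let $\mathbb T\triangleq\{0,\frac12,1\}$ carry the information order $\sqsubseteq$, in which $\frac12$ lies below the incomparable elements $0$ and $1$. Powers of $\mathbb T$ are ordered componentwise. The symbols $\max$ and $\min$ refer to the numerical order, with $\max\emptyset=0$ and $\min\emptyset=1$. The operation $\mathrm{nor}(t_k)_k\triangleq1-\max_kt_k$, of any arity, is $\sqsubseteq$-monotone.

A *complete labelling* of an AAF is a map $\lambda\colon A\to\mathbb T$ with $\lambda(a)=\mathrm{nor}(\lambda(b))_{b\to a}$ for all $a$. The map $\lambda\mapsto\lambda^{-1}(1)$ is an order isomorphism from the complete labellings onto $\varepsilon_{co}^{111}(F)$ (see [3]). Its inverse labels the members of an extension by $1$, the arguments they attack by $0$, and the rest by $\frac12$.

**Lemma 3.** *Let $I\ne\emptyset$. For each $i\in I$, let $B_i\subseteq I$ and let $f_i\colon\mathbb T^{B_i}\to\mathbb T$ be monotone. There is an AAF whose arguments are partitioned into sets $G_i\ni i$ such that:*

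- *a. Restriction to $I$ is an order isomorphism from its complete labellings onto the solutions $v\in\mathbb T^I$ of the system $v(i)=f_i(v|_{B_i})$, $i\in I$.*
- *b. All attackers of members of $G_i$ lie in $G_i\cup B_i$, and $G_i$ is finite if $B_i$ is.*

*Proof.* Fix $i$. For $v,w\in\mathbb T^{B_i}$ put
$$c_w(v)\triangleq\min\big(\{v(b)\mid w(b)=1\}\cup\{1-v(b)\mid w(b)=0\}\big).$$
Then $c_w(v)=1$ iff $w\sqsubseteq v$, and $c_w(v)=0$ iff $w$ and $v$ are incompatible. For $k=0,1$ let $\tau_k(v)\triangleq\max\{c_w(v)\mid f_i(w)=k\}$. We have
$$f_i(v)=\max\big(\tau_1(v),\ \min(\tfrac12,\,1-\tau_0(v))\big).\tag{1}$$
Indeed, if $f_i(v)=1$, then $\tau_1(v)=1$. If $f_i(v)=0$, then $\tau_0(v)=1$, and monotonicity gives $\tau_1(v)=0$. If $f_i(v)=\frac12$, monotonicity gives $\tau_0(v),\tau_1(v)\le\frac12$.

The operations $1-t$, $\max$ and $\min$ are compositions of nor. So (1) is a term of finite depth built from nor gates, variables in $B_i$ and the constant $\frac12$. Let $G_i$ contain one argument for each gate, the outermost gate being $i$. Add one argument for the constant, attacked by itself alone. Let each gate be attacked by its inputs. This gives (b).

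Every complete labelling $\lambda$ assigns $\frac12$ to the argument for the constant. By induction on depth, the labelling equations at the inner gates say exactly that each carries the value of its subterm at $\lambda|_I$. The equations at the outermost gates are then the given system. Since subterms are monotone, (a) follows. ∎

**Lemma 4.** *Let $K\triangleq\max(\ell,m,n)$. Obtain $F'$ from $F$ by replacing each argument $a$ by a block of $K$ arguments that includes $a$, and each attack by an attack between blocks. If $F$ represents $\mathcal S$ for the parameters $1,1,1$, then $F'$ represents $\mathcal S$ for $\ell,m,n$.*

*Proof.* For a set $E$ of arguments of $F$, let $E'$ be the union of the corresponding blocks. Every complete extension of $F'$ has this form. An argument has either no attacker in $E'$ or at least $K$. So $N_k(E')=N_1(E)'$ for $1\le k\le K$, and $E'\in\varepsilon_{co}^{\ell mn}(F')$ iff $E\in\varepsilon_{co}^{111}(F)$. ∎

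**Proposition 2.** *For all parameters, a family with a coherent presentation is represented by an AAF layered over that presentation.*

*Proof.* By Lemma 4 we may assume $\ell=m=n=1$. Define $e_j\colon P_j\to\mathbb T^{P_j}$ by
$$e_j(w)(u)\triangleq\begin{cases}1&\text{if }u\le w,\\ 0&\text{if $u$ and $w$ are incompatible},\\ \frac12&\text{otherwise.}\end{cases}$$
This is an order embedding. If $w$ and $w'$ are incompatible, then $e_j(w)(w)=1$ and $e_j(w')(w)=0$, so their images are incompatible too. By coherence,
$$r_j(v)\triangleq\sup\{w\in P_j\mid e_j(w)\sqsubseteq v\}$$
therefore exists for every $v\in\mathbb T^{P_j}$. The map $r_j$ is monotone, and $r_j\circ e_j=\mathrm{id}$.

Let $I$ be the disjoint union of $X$ and all $P_j$. For $v\in\mathbb T^I$ put $y_j(v)\triangleq p_j(r_{j'}(v|_{P_{j'}}))$, and consider the monotone system
$$v|_{P_j}=e_j(y_j(v)),\qquad v(x)=\begin{cases}1&\text{if }y_{j(x)}(v)\in U_x,\\ \frac12&\text{otherwise.}\end{cases}$$
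If $v$ is a solution, then $(y_j(v))_j$ is a thread, because $r_{j'}\circ e_{j'}=\mathrm{id}$. Conversely, each thread $\mathbf u$ arises from exactly one solution, the one with $v|_{P_j}=e_j(u_j)$. This correspondence is monotone in both directions, and $v(x)=1$ iff $u_{j(x)}\in U_x$.

Apply Lemma 3 with $B_i=P_{j'}$ for $i\in P_j\cup X_j$, and let $A_j$ be the union of the corresponding sets $G_i$. ∎

### 4.3 Arbitrary towers

For unbalanced parameters we adjoin a top to each $P_j$ and arrange that reaching it forces a conflict. The delicate case is $\ell>n\ge m$. There, a new conflict can be forced only with the help of attacks already tolerated inside the extension. The blocks $[t_j]$ below supply such attacks without creating additional extensions.

**Proposition 3.** *For unbalanced parameters, a family with a presentation is represented by an AAF layered over that presentation.*

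*Proof.* Adjoin a new top to $P_j$ to obtain a complete lattice $L_j$, and put $p_j(\top)\triangleq\top$. Let $V_j\triangleq\{(j,u)\mid u\in L_j,\ u\ne\bot\}$. The *variables of level $j$* are the members of $V_j$, the members of $X_j$ and a new symbol $t_j$. Level $0$ has one more variable $z$. Let $V$ be the set of all variables. For $O\subseteq V$ put
$$s_j(O)\triangleq\sup\nolimits_{L_j}\{u\mid(j,u)\in O\},\qquad y_j(O)\triangleq p_j(s_{j'}(O)).$$
Attach a condition $\varphi_v(O)$ to each variable $v$:
$$\begin{aligned}
\varphi_{(j,u)}(O)&:\ u\le y_j(O)\text{ and }t_j\in O, &\qquad \varphi_{t_j}(O)&:\ y_j(O)\ne\bot,\\
\varphi_x(O)&:\ y_{j(x)}(O)\in U_x\cup\{\top\}, & \varphi_z(O)&:\ y_0(O)=\top.
\end{aligned}$$
For $v$ of level $j$, this condition is monotone in $O$ and depends only on $O\cap B_j$, where $B_j\triangleq V_{j'}\cup\{t_j\}$. Let $\mathcal C_v\triangleq\{C\subseteq B_j\mid\varphi_v(B_j\setminus C)\text{ fails}\}$. Then
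$$\varphi_v(O)\quad\text{iff}\quad O\cap C\ne\emptyset\text{ for all }C\in\mathcal C_v.\tag{2}$$

The AAF has the following blocks:

- a block $[v]$ of size $n$ for each variable $v\ne z$, with $x\in[x]$ for $x\in X$;
- a block $[z]$ of size $\ell$;
- a *guard* $G_{v,C}$ of size $m$ for each $v\in V$ and $C\in\mathcal C_v$;
- a block $H_j$ of size $\max(\ell,m)$ for each $j\in J$.

Its attacks are:

- $H_j\to H_j$ and $[z]\to[z]$;
- $H_j\to G_{v,C}\to[v]$ for $v$ of level $j$, and $[w]\to G_{v,C}$ for $w\in C$;
- only when $\ell\ge m$, also $[t_{j'}]\to[t_j]$ for all $j$, and $[t_0]\to[z]$.

Since the parameters are unbalanced, $\ell\ge m$ implies $\ell>n$. Let $A_j$ consist of $H_j$ and the blocks and guards of the variables of level $j$. This makes the AAF layered. For $O\subseteq V\setminus\{z\}$ write $E_O\triangleq\bigcup_{v\in O}[v]$.

**Claim 1.** *Every complete extension has the form $E_O$, and every $E_O$ is conflict-free.*

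A complete extension $E$ is a union of blocks. It omits $[z]$ and every $H_j$, since these attack themselves and have at least $\ell$ members. So $E$ counters no member of $H_j$. As $|H_j|\ge m$, it defends no guard. For the second assertion, the only attacks inside $E_O$ have the form $[t_{j'}]\to[t_j]$. When present, they give an argument at most $n<\ell$ attackers.

**Claim 2.** *The set $D^m_n(E_O)$ contains no guard and no $H_j$. If it contains $[v]$, then $\varphi_v(O)$ holds. Conversely, $\varphi_v(O)$ implies $[v]\subseteq D^m_n(E_O)$, provided that $t_{j''}\in O$ when $v=t_j$, and that $t_0,t_{0'}\in O$ when $v=z$.*

The first assertion holds because $E_O$ counters no member of any $H_j$. A guard $G_{v,C}$ is countered iff $O$ meets $C$. So, by (2), $\varphi_v(O)$ says that all guards of $v$ are countered. This is necessary for defending $[v]$, since a guard has $m$ members.

For sufficiency, consider the other attackers of $[v]$. If $\ell<m$, there are none unless $v=z$, and then there are only $\ell<m$. If $\ell\ge m$, they are $[t_{j'}]$ when $v=t_j$, and $[z]\cup[t_0]$ when $v=z$. Under the provisos, these three blocks are countered by $[t_{j''}]$, $[t_0]$ and $[t_{0'}]$, respectively.

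**Claim 3.** *$E_O$ is complete iff, for some thread $\mathbf u$ of the given tower, $O$ equals*
$$O(\mathbf u)\triangleq\{(j,u)\mid\bot\ne u\le u_j\}\cup\{t_j\mid u_j\ne\bot\}\cup\{x\in X\mid u_{j(x)}\in U_x\}.$$

Let $O=O(\mathbf u)$. Then $s_j(O)=y_j(O)=u_j\neq\top$, so $\varphi_v(O)$ holds exactly for $v\in O$. Since the tower maps preserve $\bot$, $t_j\in O$ implies $t_{j''}\in O$. Claims 1 and 2 show that $E_O$ is complete.

Conversely, let $E_O$ be complete, and write $s_j,y_j$ for $s_j(O),y_j(O)$. By Claim 2, $s_j=y_j$ if $t_j\in O$, and $s_j=\bot$ otherwise. Consequently,
$$y_j\ne\bot\ \Rightarrow\ s_{j'}\ne\bot\ \Rightarrow\ y_{j'}\ne\bot\ \Rightarrow\ s_{j''}\ne\bot\ \Rightarrow\ t_{j''}\in O.$$
Claim 2 now gives $t_j\in O$ iff $y_j\ne\bot$. Hence $s_j=y_j=p_j(s_{j'})$ for all $j$.

If some $s_j$ were $\top$, we would have $y_0=s_0=\top$ and $t_0,t_{0'}\in O$. Claim 2 would give $[z]\subseteq D^m_n(E_O)=E_O$, which is false. So $\mathbf s=(s_j)_j$ is a thread of the given tower, and $O=O(\mathbf s)$ by Claim 2. This proves Claim 3.

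Finally, $O(\mathbf u)\subseteq O(\mathbf w)$ iff $\mathbf u\le\mathbf w$, and $E_{O(\mathbf u)}\cap X=\{x\mid u_{j(x)}\in U_x\}$. ∎

## 5 From closed families to towers

A closed family on a countable set is the inverse limit of its restrictions to finite sets. These restrictions need not form a tower, because restriction preserves neither meet-completeness nor coherence.

**Example 2.** The family $\{\emptyset,\{a\},\{b\},\{a,b,c\},\{a,b,d\}\}$ is not meet-complete. It is a restriction of the coherent family obtained by giving each nonempty member a new element of its own.

We shall therefore embed the restrictions in larger finite posets, and choose the connecting maps so that no new threads appear. This requires an extension theorem for maps into an arbitrary finite poset.

### 5.1 Extending continuous monotone maps

**Lemma 5.** *Let $\mathcal S\subseteq\mathcal R$ be closed subsets of $\wp(W)$, let $Q$ be a finite poset, and let $h\colon\mathcal R\to Q$ be monotone with $h|_{\mathcal S}$ continuous. Suppose that one of the following holds:*

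- *a. $\{Y\mid h(Y)\ge q\}$ is open in $\mathcal R$ for every $q\in Q$.*
- *b. $\{Y\mid h(Y)\le q\}$ is open in $\mathcal R$ for every $q\in Q$.*

*Then $h|_{\mathcal S}$ extends to a continuous monotone map $\mathcal R\to Q$.*

*Proof.* Complementing all sets and reversing $Q$ turns (b) into (a), so assume (a). Put $\mathcal O_q\triangleq\{Y\in\mathcal R\mid h(Y)\ge q\}$. We build clopen up-sets $\mathcal V_q\subseteq\mathcal O_q$, starting from empty ones. By Lemma 2(b) and compactness, the following step is always possible.

> $(*)$ Given a closed $\mathcal C\subseteq\mathcal R$ and $Q'\subseteq Q$ with $h(\mathcal C)\subseteq Q'$, enlarge the $\mathcal V_q$ with $q\in Q'$ so that together they cover $\mathcal C$, each remaining a clopen up-set inside $\mathcal O_q$.

First apply $(*)$ to $\mathcal R$ and $Q$. Next, for each $q$, apply it to the closed set $\mathcal S\cap h^{-1}(q)$ and $\{q\}$.

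Enumerate $Q$ as $q_1,\dots,q_k$ so that $q_i<q_j$ implies $i<j$, and run through stages $j=1,\dots,k$. At stage $j$, for each $i<j$ with $q_i$ and $q_j$ incomparable, apply $(*)$ to $\mathcal V_{q_i}\cap\mathcal V_{q_j}$ and the set of common upper bounds of $q_i$ and $q_j$. These upper bounds have indices above $j$. So $\mathcal V_{q_1},\dots,\mathcal V_{q_j}$ do not change during or after stage $j$.

At the end, the finite set $Q(Y)\triangleq\{q\mid Y\in\mathcal V_q\}$ is nonempty and directed for each $Y\in\mathcal R$. Let $\bar h(Y)$ be its greatest element. The map $\bar h$ is continuous because the $\mathcal V_q$ are clopen, and monotone because they are up-sets. Every element of $Q(Y)$ is at most $h(Y)$, and $h(Y)\in Q(Y)$ for $Y\in\mathcal S$. Hence $\bar h$ agrees with $h$ on $\mathcal S$. ∎

The next proof uses Lemma 5 twice, once in each direction. No continuity of the supremum operation is assumed.

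**Lemma 6** (Extension lemma). *Let $\mathcal S\subseteq\mathcal R$ be closed subsets of $\wp(W)$ with $\mathcal R={\downarrow}\mathcal R$. Suppose that, for each $Y\in\mathcal R$, the set $\{S\in\mathcal S\mid S\subseteq Y\}$ has a supremum $\sigma(Y)$ in $\mathcal S$. Then every continuous monotone map $g$ from $\mathcal S$ to a finite poset $Q$ extends to a continuous monotone map $\mathcal R\to Q$.*

*Proof.* Put $Y^\circ\triangleq\bigcup\{S\in\mathcal S\mid S\subseteq Y\}$ and $\mathcal U\triangleq\{Y\in\mathcal R\mid Y^\circ=Y\}$. Then $\mathcal S\subseteq\mathcal U$. For $Y\in\mathcal R$, the set $Y^\circ$ is the largest member of $\mathcal U$ contained in $Y$. Moreover, $Y\in\mathcal U$ iff for every $w\in W$,
$$w\notin Y\quad\text{or}\quad Y\in{\uparrow}\{S\in\mathcal S\mid w\in S\}.$$
So $\mathcal U$ is closed by Lemma 2(a).

For $Z\in\mathcal U$, the set $\sigma(Z)$ is the least member of $\mathcal S$ containing $Z$. Therefore
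$$g(\sigma(Z))\not\ge q\quad\text{iff}\quad Z\in{\downarrow}\{S\in\mathcal S\mid g(S)\not\ge q\}.$$
The family on the right is closed. Lemma 5(a), applied to the monotone map $g\circ\sigma$ on $\mathcal U$, gives a continuous monotone $g_1\colon\mathcal U\to Q$ extending $g$.

For $Y\in\mathcal R$ we have in the same way
$$g_1(Y^\circ)\not\le q\quad\text{iff}\quad Y\in{\uparrow}\{Z\in\mathcal U\mid g_1(Z)\not\le q\}.$$
Again the family on the right is closed. Lemma 5(b), applied to the monotone map $Y\mapsto g_1(Y^\circ)$ on $\mathcal R$, gives the required extension. ∎

### 5.2 Locally finite presentations

**Proposition 4.** *Let $X$ be countable and let $\mathcal S\subseteq\wp(X)$ be closed and meet-complete. Then $\mathcal S$ has a locally finite presentation, which can be chosen coherent if $\mathcal S$ is coherent.*

*Proof.* For finite $X$ use the trivial presentation. Otherwise list $X$ as $x_0,x_1,\dots$ without repetition. Let $S_0$ be the least member of $\mathcal S$, and put
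$$W\triangleq\{w\in{\downarrow}\mathcal S\mid w\text{ is finite and }w\not\subseteq S_0\},\qquad S^*\triangleq\{w\in W\mid w\subseteq S\}.$$
The map $S\mapsto S^*$ is a continuous order embedding of $\mathcal S$ into $\wp(W)$. Its image $\mathcal S^*$ is therefore closed, and $S_0^*=\emptyset$. We choose $\mathcal R$ so that Lemma 6 applies to $\mathcal S^*\subseteq\mathcal R$.

*Case 1: $\mathcal S$ is not coherent.* Let $\mathcal R\triangleq{\downarrow}\mathcal S^*$. It is closed, and the suprema required in Lemma 6 exist by meet-completeness.

*Case 2: $\mathcal S$ is coherent.* Let
$$\mathcal R\triangleq\{Y\subseteq W\mid w\cup w'\in{\downarrow}\mathcal S\text{ for all }w,w'\in Y\}.$$
This family is closed, equals ${\downarrow}\mathcal R$ and contains $\mathcal S^*$. Suppose that $S,T\in\mathcal S$ and $S^*,T^*\subseteq Y\in\mathcal R$. For finite $s\subseteq S$ and $t\subseteq T$ we have $s\cup t\in{\downarrow}\mathcal S$: this is clear if $s$ or $t$ is contained in $S_0$, and otherwise $s,t\in Y$. As ${\downarrow}\mathcal S$ is closed, it contains $S\cup T$. So $S$ and $T$ are compatible, and the required suprema exist by coherence.

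For finite $W'\subseteq W$, the family $\mathcal R\cap\wp(W')$ is closed under subsets, hence meet-complete. In Case 2 it is coherent, since it contains the union of any pairwise compatible members.

We now choose finite subsets $W_0\subseteq W_1\subseteq\cdots$ of $W$ with $W_j\supseteq W\cap\wp(\{x_0,\dots,x_j\})$. Given $W_j$, put
$$P_j\triangleq\mathcal R\cap\wp(W_j),\qquad Q_j\triangleq\{S^*\cap W_j\mid S\in\mathcal S\}\subseteq P_j.$$
By Lemma 6, the map $S^*\mapsto S^*\cap W_j$ extends to a continuous monotone map $g_j\colon\mathcal R\to Q_j$. Using Lemma 2(c), take $W_{j+1}$ so large that $g_j(Y)=g_j(Y\cap W_{j+1})$ for all $Y\in\mathcal R$. Let $p_j\colon P_{j+1}\to P_j$ be the restriction of $g_j$. Then
$$p_j(P_{j+1})\subseteq Q_j\quad\text{and}\quad p_j(S^*\cap W_{j+1})=S^*\cap W_j\ \text{ for }S\in\mathcal S.\tag{3}$$
Taking $S=S_0$ shows that $p_j(\emptyset)=\emptyset$, so we have a tower.

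By (3), each $S\in\mathcal S$ gives a thread $(S^*\cap W_j)_j$, and this assignment is an order embedding. Conversely, let $\mathbf u$ be a thread. The first part of (3) gives $u_j\in Q_j$ for all $j$, and the second then gives $u_j=u_{j+1}\cap W_j$. So $Y\triangleq\bigcup_ju_j$ satisfies $Y\cap W_j=u_j\in Q_j$ for all $j$. As $\mathcal S^*$ is closed and the $W_j$ exhaust $W$, we get $Y\in\mathcal S^*$. Thus every thread comes from a member of $\mathcal S$.

Finally let $j(x_k)\triangleq k$. Put $U_{x_k}\triangleq P_k$ if $x_k\in S_0$, and $U_{x_k}\triangleq\{u\in P_k\mid\{x_k\}\in u\}$ otherwise. Then $x_k\in S$ iff $S^*\cap W_k\in U_{x_k}$, as required. ∎

## 6 Representation theorems and their applications

### 6.1 Representation theorems

**Theorem 1** (Arbitrary AAFs). *Let $\emptyset\ne\mathcal S\subseteq\wp(X)$.*

- *a. If $n\ge\ell\ge m$, some AAF represents $\mathcal S$ iff $\mathcal S$ is coherent.*
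- *b. If $\ell<m$ or $\ell>n$, some AAF represents $\mathcal S$ iff $\mathcal S$ is meet-complete.*

*In both cases the AAF can be chosen finite if $X$ is finite.*

*Proof.* Necessity is Proposition 1. For sufficiency, apply Proposition 2 or Proposition 3 to the trivial presentation. ∎

**Theorem 2** (Finitary AAFs). *Let $X$ be countable and $\emptyset\ne\mathcal S\subseteq\wp(X)$. For any $\ell,m,n$, the following are equivalent:*

- *a. Some finitary AAF represents $\mathcal S$.*
- *b. Some countable, finitary and co-finitary AAF represents $\mathcal S$.*
- *c. $\mathcal S$ is closed under reduced meets, and it is coherent (if $n\ge\ell\ge m$) or meet-complete (otherwise).*

*Proof.* The implication (b ⇒ a) is trivial, and (a ⇒ c) is Proposition 1. For (c ⇒ b), apply Proposition 2 or Proposition 3 to the presentation given by Proposition 4. ∎

### 6.2 Some applications

The first application concerns the whole poset of complete extensions, with no distinguished set of arguments.

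**Corollary 1** (Order types). *A nonempty poset $P$ is isomorphic to some $\varepsilon_{co}^{\ell mn}(F)$ iff it is coherent (for balanced parameters) or meet-complete (otherwise). The AAF can be chosen countable and finitary iff, in addition, $P$ is an inverse limit of a sequence of finite posets and monotone maps.*

*Proof.* The poset $P$ is isomorphic to the family of its principal down-sets, so Theorem 1 gives the first assertion. A closed family on a countable set is the inverse limit of its finite restrictions, which gives necessity in the second. Conversely, the map $\mathbf u\mapsto\{(j,u)\mid u\le u_j\}$ identifies an inverse limit of a sequence of finite posets with a closed family on a countable set. Now use Theorem 2. ∎

**Example 3.** Take two mutually incomparable chains $a_1<a_2<\cdots$ and $b_1<b_2<\cdots$, and add a common bottom and top. This complete lattice is the inverse limit of the finite posets obtained by merging the tails of both chains into the top. So it arises from a countable finitary AAF under Dung's semantics. Only $\bot$ is way below $\top$. Hence, unlike conflict-free sets [12, Corollary 1], the complete extensions of a finitary AAF need not form a continuous poset.

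A *translation* of $F$ from one parameter triple to another is an AAF that represents, for the second triple, the family of complete extensions of $F$ for the first. It preserves least and maximal extensions as well.

**Corollary 2** (Translations). *If the first triple is balanced or the second is unbalanced, every AAF with a complete extension has a translation. The translation can be chosen finite if the AAF is finite, and countable and finitary if the AAF is. In the remaining case, some finite AAF with a complete extension has no translation.*

*Proof.* Combine Proposition 1 with Theorems 1 and 2. For the last assertion, represent the family of Example 1 by Theorem 1(b). ∎

Thus balanced grading adds no expressive power to Dung's complete semantics once auxiliary arguments are allowed, whereas every unbalanced grading does.

**Corollary 3.** *The following are equivalent:*

- *a. $n\ge\ell\ge m$.*
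- *b. For every AAF $F$, every nonempty directed subset of $\varepsilon_{co}^{\ell mn}(F)$ has a supremum.*
- *c. Every AAF with a complete extension has a preferred extension.*

*Proof.* Proposition 1(b) gives (a ⇒ b), and Zorn's lemma gives (b ⇒ c). If (a) fails, Corollary 1 realizes the meet-complete poset $\langle\omega,\le\rangle$, which has no maximal element. ∎

That (a) implies (b) and (c) is due to [12]. The case $\ell>n\ge m$ is the one left open in [12, Remark 3].

Section 5 also yields a converse to the Knaster–Tarski theorem for maps that are continuous in the product topology.

**Corollary 4.** *Let $X$ be countable. A family $\mathcal S\subseteq\wp(X)$ is closed and a complete lattice iff there are a countable $V\supseteq X$ and a continuous monotone $f\colon\wp(V)\to\wp(V)$ such that restriction to $X$ is an order isomorphism from the fixed points of $f$ onto $\mathcal S$.*

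*Proof.* The fixed points of such an $f$ form a complete lattice and a compact space, which gives one direction. For the other, if $X$ is finite, let $V=X$ and $f(Y)=\sup\{S\in\mathcal S\mid S\subseteq Y\}$.

If $X$ is infinite, the proof of Proposition 4 gives $\mathcal R=\wp(W)$ and $P_j=\wp(W_j)$. Let $V$ be the disjoint union of $X$ and the $W_j$, and write $Y_j$ for the part of $Y\subseteq V$ in the copy of $W_j$. Put $f(Y)_j\triangleq p_j(Y_{j+1})$, and let $x\in f(Y)$ iff $Y_{j(x)}\in U_x$. This map is continuous and monotone, and its fixed points correspond to the threads. ∎

### 6.3 Uncountable families

For an infinite cardinal $\kappa$, let $M_\kappa$ be the complete lattice consisting of $\bot$, $\top$ and $\kappa$ pairwise incomparable atoms.

**Lemma 7.** *If $F$ is finitary and $\varepsilon_{co}^{\ell mn}(F)\cong M_\kappa$, then $\varepsilon_{co}^{\ell mn}(F)$ is homeomorphic to a closed subset of $\wp(C)$ for some countable $C$.*

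*Proof.* Choose an argument $a$ in the greatest complete extension but not in the least. Let $C$ consist of $a$ and all arguments with an attack path to $a$. Then $C$ is countable, and $D^m_n(Y)\cap C$ depends only on $Y\cap C$.

Let $E$ and $E'$ be complete. Transfinite iteration of $D^m_n$ upward from $E\cup E'$ reaches the least fixed point above both. Iteration downward from $E\cap E'$ reaches the greatest fixed point below both. These fixed points lie in the greatest complete extension, so they are the join and meet of $E$ and $E'$ in $\varepsilon_{co}^{\ell mn}(F)$. By induction on the iterations, their restrictions to $C$ depend only on $E\cap C$ and $E'\cap C$. Agreement on $C$ is therefore a lattice congruence $\equiv$, and $\bot\not\equiv\top$.

Suppose that $u\equiv\bot$ for an atom $u$. Joining with two other atoms $v$ and $w$ gives $v\equiv\top\equiv w$, and hence $\bot=v\wedge w\equiv\top$, a contradiction. Dually, no atom is congruent to $\top$. If $u\equiv v$ for distinct atoms, then $u\equiv u\wedge v=\bot$, which was just excluded. So the continuous map $E\mapsto E\cap C$ is injective. Its domain is compact by Lemma 1(b), and the assertion follows. ∎

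**Theorem 3.** *Let $\ell,m,n$ be arbitrary.*

- *a. For every uncountable $X$, the family $\mathcal M_X\triangleq\{\emptyset,X\}\cup\{\{x\}\mid x\in X\}$ is coherent and closed under reduced meets, but no finitary AAF represents it.*
- *b. For infinite $\kappa$, there is a finitary AAF $F$ with $\varepsilon_{co}^{\ell mn}(F)\cong M_\kappa$ iff $\kappa=\aleph_0$ or $\kappa=2^{\aleph_0}$. In particular, $M_{\aleph_1}$ occurs iff the continuum hypothesis holds.*

*Proof.* (a) The family is a complete lattice, hence coherent. A set lies outside it iff it contains two points and omits a third, which is an open condition. So $\mathcal M_X$ is closed.

Suppose that a finitary AAF represents it. Restriction to $X$ is then a continuous bijection between compact Hausdorff spaces, hence a homeomorphism. By Lemma 7, $\mathcal M_X$ has a countable base. This is impossible, since each of its uncountably many members $\{x\}$ is an isolated point.

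(b) A closed subset of Cantor space is countable or has cardinality $2^{\aleph_0}$, so Lemma 7 gives necessity. For $\kappa=\aleph_0$, apply Theorem 2 to $\mathcal M_\omega$. For $\kappa=2^{\aleph_0}$, apply it to the closed family on $X=\omega\times\{0,1\}$ consisting of $\emptyset$, $X$ and the graphs of all functions $\omega\to\{0,1\}$. ∎

## 7 Summarization, discussion and future work

Table 1 collects the characterizations. The parameters matter only through whether $n\ge\ell\ge m$ holds. On countable sets, finitariness matters only through closure under reduced meets, and co-finitariness adds no further restriction.

**Table 1.** The representable nonempty families $\mathcal S\subseteq\wp(X)$.

| $X$ | AAFs | $n\ge\ell\ge m$ | $\ell<m$ or $\ell>n$ | Source |
|---|---|---|---|---|
| arbitrary | arbitrary | coherent | meet-complete | Theorem 1 |
| finite | finite | coherent | meet-complete | Theorem 1 |
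| countable | finitary | closed and coherent | closed and meet-complete | Theorem 2 |
| countable | finitary and co-finitary | closed and coherent | closed and meet-complete | Theorem 2 |

Two questions remain. First, our constructions accept auxiliary arguments, so they do not decide when $\mathcal S=\varepsilon_{co}^{\ell mn}(F)$ holds literally. Second, Theorem 3 shows that finitary representation on uncountable sets is subject to a further constraint, which arises because every argument has only countably many ancestors. We do not have a full characterization in that case.
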